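# On Local Error Correction in Conditional-Independence-Based Discovery of Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accidental independences mislead algorithms that learn a causal graph from conditional independence tests. We show that they can be corrected by linear algebra. Each independence is a linear relation between interaction terms of the log-density, and the Markov equivalence class can be read from a normal form modulo these relations. The resulting decoder applies to every DAG, with or without hidden confounders. Without any faithfulness assumption, it can only err inside a family in which a specific marginal interaction vanishes. All other violations of faithfulness are corrected, however many there are. For families of bounded size, exact recovery takes polynomial time. For discrete data, a lower bound $\gamma$ on these interactions replaces strong faithfulness, and $\Theta(\gamma^{-2}\log n)$ samples are necessary and sufficient.

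## 1 INTRODUCTION

Algorithms such as PC and FCI (Spirtes et al., 2000) infer a causal graph from conditional independence (CI) statements, and they trust every independence they find. This is justified by faithfulness. But faithfulness fails when effects cancel, and its finite-sample version excludes a large share of distributions (Uhler et al., 2013).

Faller and Janzing (2026) proposed to treat a graph as a code word, so that redundant CI-statements can expose and repair errors. They gave a correction guarantee for spanning trees and showed that one wrong statement can defeat exact recovery of a DAG. They therefore asked for *local* correction, which repairs parts of a DAG. The method they discuss, the majority vote of Colombo and Maathuis (2014), presupposes a correct skeleton. They also stressed that the laws of probability turn one error into many, so the number of wrong statements is a poor measure of damage.

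We give a local guarantee that needs no correct skeleton and does not count wrong statements.

**Example 1 (a corrected edge).** Consider the DAG $1\to2\to3\to4\leftarrow1$, in which $1\perp3\mid2$ and $2\perp4\mid1,3$. Suppose that a cancellation also produces $1\perp2\mid4$, as in Raskutti and Uhler (2018). Then PC loses an edge.

We will write $\log p$ as a sum of terms $\iota_F$, one for each set $F$ of nodes. In this notation the three independences read
$$\iota_{123}+\iota_{13}=0,\qquad \iota_{1234}+\iota_{124}+\iota_{234}+\iota_{24}=0,\qquad \iota_{124}+\iota_{12}=0 .$$
Start from the sum of all terms and eliminate the largest sets first. The second relation removes $1234,124,234,24$, and the first removes $123,13$. The accidental relation would serve to remove $124$. That term is already gone, so the relation gets weight zero. Apart from singletons, we are left with
$$\iota_{12}+\iota_{23}+\iota_{34}+\iota_{14}+\iota_{134}.$$
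These are the four edges and the collider of the true graph.

**Contributions.** We show that this computation works in general.

- We give a decoder that uses only CI-statements and whose errors stay inside certain sets, which we call *defects* (Theorem 1).
- We show that a defect requires both a violation of faithfulness and a vanishing interaction in the marginal of that set (Theorem 2). For binary variables, one inequality per model parameter therefore identifies the equivalence class.
- In the absence of defects, we recover the class in polynomial time when families have bounded size. Out-degrees may be arbitrary (Theorem 3).
- We prove finite-sample versions of both guarantees. The one for exact recovery is optimal in the number of nodes and in the signal strength (Theorem 4).

## 2 INDEPENDENCES AS PARITY CHECKS

**Notation.** Let $G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n\ge2$ nodes. Bidirected edges stand for hidden confounders, and a DAG is an ADMG without them. We write $\operatorname{an}(F)$ for $F$ together with its ancestors, and call $U$ *ancestral* if $U=\operatorname{an}(U)$.

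The *districts* of an ancestral set $U$ are the connected components formed by the bidirected edges within $U$. A *family* of $U$ is a district together with its parents. In a DAG, this is a node with its parents. The *blanket* $B_v$ is the union of the families of $V$ that contain $v$.

Separation means $m$-separation, which is $d$-separation for DAGs (Appendix A). Throughout, $P$ is a distribution that is Markovian to $G$ and has a strictly positive density $p$ with respect to a product measure. Variables may be discrete or continuous. Marginal densities are written $p_F$, with $p_\emptyset=1$.

### 2.1 Code words and checks

**Definition 1 (parametrising set).** A non-empty set $F$ is *parametrising* if it lies within one family of $\operatorname{an}(F)$. We write $\mathcal S(G)$ for the collection of these sets and $c_G$ for its indicator vector, indexed by the non-empty subsets of $V$.

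In a DAG, $F$ is parametrising iff one of its nodes has all the others as parents. Two ADMGs are Markov equivalent iff they have the same parametrising sets (Hu and Evans, 2020, Thm. 3.8). A pair is parametrising iff no set separates it. An unshielded triple is parametrising iff it is a collider (ibid., Prop. 3.4). Our task is thus to recover $c_G$.

**Definition 2 (check vector).** The *check vector* $u_{X,Y|Z}$ of the statement $X\perp Y\mid Z$ is the indicator of the sets $F\subseteq X\cup Y\cup Z$ that meet both $X$ and $Y$.

**Lemma 1 (the all-ones vector).** The vector $\mathbf 1-c_G$ is an integer combination of check vectors of separations in $G$.

Proofs are collected in Appendix B.

### 2.2 Interactions

Put
$$\iota_F=\sum_{T\subseteq F}(-1)^{|F\setminus T|}\log p_T .$$
Möbius inversion gives $\log p_A=\sum_{F\subseteq A}\iota_F$, and hence
$$\sum_F u_{X,Y|Z}(F)\,\iota_F=\log\frac{p_{X\cup Y\cup Z}\;p_Z}{p_{X\cup Z}\;p_{Y\cup Z}}. \tag{1}$$
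This vanishes iff $X\perp Y\mid Z$. Lemma 1 therefore yields
$$\log p=\sum_{F\in\mathcal S(G)}\iota_F. \tag{2}$$

For a function $f$ of all variables, define its mixed difference and the associated seminorm by
$$\Delta_Ff(x,y)=\sum_{T\subseteq F}(-1)^{|T|}f(y_T,x_{V\setminus T}),\qquad \|f\|_F=\operatorname*{ess\,sup}_{x,y}|\Delta_Ff(x,y)| .$$

**Definition 3 (strength).** The *strength* of $F$ is $\lambda(F)=\|\log p_F\|_F=\|\iota_F\|_F\in[0,\infty]$.

The strength depends only on the marginal of $F$. For two binary variables it is the absolute log odds ratio. For larger sets it is the higher-order analogue.

## 3 ERROR CORRECTION

### 3.1 The decoder

Let $M$ be a list of reported independences. It contains the separations of $G$ and any number of further statements. Let $\mathcal L$ be the real span of their check vectors. To classify a set $F$ with $|F|\ge2$, the decoder proceeds as follows.

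1. List the supersets of $F$, including $F$, by decreasing size. Let $\mathcal L_F$ be the restriction of $\mathcal L$ to these coordinates.
2. Call a coordinate a *pivot* if it is the first non-zero coordinate of some vector in $\mathcal L_F$. By row reduction, find the unique vector in $\mathbf 1+\mathcal L_F$ that vanishes at all pivots.
3. Accept $F$ iff this vector is non-zero at $F$.

The decoder performs no search over graphs and need not know whether confounders are present.

**Definition 4 (defect).** A *defect* is a parametrising set that is inclusion-maximal in the support of some vector in $\mathcal L$.

**Theorem 1 (local error correction).** If $F$ is contained in no defect, the decoder accepts $F$ iff $F\in\mathcal S(G)$. It returns the correct equivalence class iff there is no defect.

Every defect lies within a single family. If there are $k$ maximal defects, each of size at most $r$, then at most $k\binom r2$ pairs and $k\binom r3$ triples are misclassified. These bounds depend neither on $n$ nor on the number of wrong statements in $M$.

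### 3.2 Which violations are corrected

Theorem 1 holds for arbitrary lists. If the list comes from a distribution, the laws of probability restrict where defects can occur. From now on, $M$ is the list of all independences of $P$.

**Theorem 2 (necessary conditions for a defect).** Every defect $F$ has both of the following properties.

1. There are $a,c\in F$ and $Z\supseteq F\setminus\{a,c\}$ such that $a\perp c\mid Z$ holds in $P$ but is not a separation in $G$.
2. $\lambda(F)=0$.

**Corollary 1 (exact recovery).** The decoder returns the Markov equivalence class of $G$ in each of the following cases.

- (a) $P$ is faithful to $G$.
- (b) $G$ is a DAG, and $P$ is adjacency- and orientation-faithful (Ramsey et al., 2006).
- (c) $\lambda(F)>0$ for every $F\in\mathcal S(G)$ with $|F|\ge2$.

By (a), (b) and Example 1, the absence of defects is strictly weaker than the usual assumptions. Case (c) is of a different kind. It constrains only marginals of single families, and it permits arbitrary accidental independences elsewhere, even between adjacent nodes (Example 2).

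A binary model has one free parameter per parametrising set (Evans and Richardson, 2013). So (c) is analogous to the assumption in sparse regression that the true coefficients are non-zero. For a DAG of in-degree $d$, it consists of fewer than $2^dn$ inequalities. It can be met for every graph.

**Proposition 1 (genericity).** Give each node a finite alphabet with at least two values, and replace each bidirected edge by a hidden binary common cause. Then (c) holds for Lebesgue-almost all conditional probability tables.

### 3.3 Decoding in polynomial time

The decoder above handles exponentially many coordinates. This can be avoided when families are small.

**Theorem 3 (efficient decoding).** Let $b\ge1$. Suppose that every family of $V$ has at most $b+1$ nodes and that there is no defect. Then $\mathcal S(G)$ can be computed in time $n^{O(b)}$ from CI-statements on at most $2b+1$ variables each.

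For a DAG, the size condition says that in-degrees are at most $b$. The algorithm starts from $W=V$ and repeats three steps until one node is left.

1. *Screen.* For each $v\in W$, look for a set $A\subseteq W$ with $v\in A$ and $|A|\le b+1$ such that $v\perp R\mid A\setminus v$ for all $R\subseteq W\setminus A$ with $|R|\le b$.
2. *Decode.* If such an $A$ exists, run the decoder on the variables in $A$, for the sets that contain $v$.
3. *Remove.* Among the nodes that passed the screen, choose one whose accepted sets are closed under unions. Record these sets and delete the node from $W$.

The main difficulty is the screen. Without faithfulness, cancellations might let a false blanket pass. Lemma 2 in Appendix B shows that this always produces a defect.

## 4 FINITE SAMPLES

With finite data, tests err in both directions, and a small interaction cannot be told from a vanishing one. Fix $\gamma\in(0,1]$. Call $F\in\mathcal S(G)$ *weak* if $|F|\ge2$ and $\lambda(F)\le\gamma$.

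**Theorem 4 (recovery without strong faithfulness).** Let $b\ge1$ and $\eta=\gamma/(3\cdot8^{b+1})$. Suppose we are given functions $L_A(x_A)$ that are uniformly within $\eta$ of $\log p_A$, for all $|A|\le2b+1$.

- (a) *Local recovery.* There is a procedure which, at each node $v$ with $|B_v|\le b+1$, correctly classifies every set that contains $v$ and is contained in no weak set. Nothing else is assumed about $G$ or $P$.
- (b) *Exact recovery.* If all families of $V$ have at most $b+1$ nodes and no set is weak, then $\mathcal S(G)$ can be recovered exactly. Blankets may be arbitrarily large.
- (c) *Cost.* Let the variables be discrete, with $p_A\ge\alpha^{|A|}$ for all $A$ and some $\alpha\le1/3$. Then
$$N=\alpha^{-O(b)}\,\gamma^{-2}\log(n/\delta)$$
independent samples provide the functions $L_A$ with probability at least $1-\delta$. Both procedures run in time $N(n/\alpha)^{O(b)}$.
- (d) *Optimality.* Any method that succeeds with probability $2/3$ on all models satisfying the hypotheses of (b) and (c) needs $\Omega(\gamma^{-2}\log n)$ samples.

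The bound on $p_A$ holds whenever each observed variable takes each value with probability at least $\alpha$, given its observed and hidden parents. Under the hypotheses of (b), PC can fail even with infinite data (Example 2).

## 5 RELATED WORK

**Imsets and interactions.** Encoding CI-statements as vectors is the idea behind imsets (Studený, 2005). For DAGs, $c_G$ is the characteristic imset of Studený et al. (2010). Hu and Evans (2020, 2023) and Andrews et al. (2022) extend it to mixed graphs and study its decomposition into independences. Lemma 1 and identity (2) belong to this line of work, and we do not claim them as new. There, imsets describe and score a given graph. To our knowledge, the decoder and its guarantees are new.

Klimova et al. (2015) formulate faithfulness through log-linear interactions in order to learn hypergraphs. Evans (2020) relates these interactions to the local geometry of discrete models and observes that strong three-way interactions should ease model selection.

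**Weaker assumptions.** Ramsey et al. (2006), Zhang and Spirtes (2008) and Spirtes and Zhang (2014) detect violations of faithfulness or leave parts of the graph undecided. The sparsest permutation (SP) algorithm corrects some violations by searching over all orderings (Raskutti and Uhler, 2018). It succeeds iff the true class is the unique sparsest one. Like the minimum Markov distance assumption of Faller and Janzing (2026), this compares the truth with all competing graphs, whereas Corollary 1(c) can be checked one family at a time. Hyttinen et al. (2014) resolve conflicting tests by optimisation. Harviainen et al. (2026) study oracles that give a bounded number of wrong answers.

**Sample and time complexity.** High-dimensional guarantees for PC and FCI assume strong faithfulness (Kalisch and Bühlmann, 2007; Colombo et al., 2012). Van de Geer and Bühlmann (2013) use a signal condition on the Gaussian models for all orderings. For undirected models, conditions on the true interactions alone suffice (Hamilton et al., 2017; Klivans and Meka, 2017). Theorem 4 is a counterpart for causal graphs.

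Our screen follows Bresler et al. (2013). Recursive removal of nodes is used, under faithfulness, by Mokhtarian et al. (2021) and Akbari et al. (2021).

## 6 DISCUSSION AND LIMITATIONS

Redundant CI-statements suffice for local error correction in arbitrary DAGs, also under hidden confounding. An accidental independence does no harm unless it is accompanied by a vanishing interaction within a family, and then the harm stays in that family.

The results have several limitations.

- Defects are confined but not repaired. An adjacent pair that is marginally independent is always a defect, and some defects cannot be repaired by any method (Example 4).
- Locality concerns adjacencies and colliders. Orientation rules applied afterwards can still spread an error.
- Gaussian interactions of order three and higher vanish. Theorems 1–3 apply to Gaussians, but Corollary 1(c) and Theorem 4 do not protect their families with two or more parents.
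- Theorem 4(a) needs one node with a small blanket in the set to be classified. We do not know whether this can be avoided.
- Our constants are conservative, we do not treat selection bias, and we report no experiments.

# Supplementary Materials

## A DETAILED DEFINITIONS

**Separation.** The *augmented graph* of an ancestral set $U$ joins two nodes iff they share a family of $U$. A set $Z$ $m$-separates $X$ from $Y$ iff it separates them in the augmented graph of $\operatorname{an}(X\cup Y\cup Z)$ (Richardson, 2003). A distribution is *Markovian* to $G$ if every separation is an independence.

For each $W\subseteq V$ there is an ADMG $G_W$ on $W$ whose separations are exactly those of $G$ within $W$ (Richardson and Spirtes, 2002). The marginal of $P$ on $W$ is Markovian to $G_W$.

We fix a topological order, to which the word "last" refers. A node without children in an ancestral set $U$ lies in exactly one family of $U$. We use three further facts.

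- **(S1)** A parametrising set contained in an ancestral set $U$ lies within a family of $U$. This holds because districts grow with the ancestral set. For the same reason, so do augmented graphs.
- **(S2)** Every family $C$ of an ancestral set is parametrising. Indeed, its district is also a district of $\operatorname{an}(C)$.
- **(S3)** $F$ is not parametrising iff some $a,c\in F$ are separated by a set containing $F\setminus\{a,c\}$ (cf. Hu and Evans, 2020, Prop. 3.3).

In (S3), "if" follows from (S1). For "only if", let $a$ be the last node of $F$, and pick $c\in F$ outside the only family of $\operatorname{an}(F)$ that contains $a$. These nodes are not joined in the augmented graph of $\operatorname{an}(F)$, so $\operatorname{an}(F)\setminus\{a,c\}$ separates them.

**Differences.** Identities between densities hold almost everywhere. We write $\|\cdot\|_v$ for $\|\cdot\|_{\{v\}}$.

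- **(D1)** $\Delta_Ff=0$ if $f$ does not depend on some variable in $F$. In particular, $\Delta_F\iota_E=0$ unless $E\supseteq F$.
- **(D2)** $\|f\|_F\le2^{|F|}\sup|f|$, and $\|f\|_F\le2^{|F|-1}\|f\|_v$ for $v\in F$.
- **(D3)** For $v\in A$, we have $\|\log p_{A\cup R}-\log p_A\|_v=0$ iff $v\perp R\setminus A\mid A\setminus v$.
- **(D4)** If $v\in T$, $Q\subseteq T\setminus v$, and $g$ does not depend on $x_Q$, then $\|\log p_{T\setminus Q}-g\|_v\le\|\log p_T-g\|_v$.

The first three are immediate. In (D4), the right-hand side bounds the logarithm of the factor by which $p_Te^{-g}$ can change when $x_v$ is changed. Such a bound survives integration over $x_Q$.

## B OMITTED PROOFS

### B.1 The decoder

**Proof of Lemma 1.** Group the non-empty sets $F$ by the set $H$ of their nodes that have no proper descendant in $F$. Put $U=\operatorname{an}(H)$. The group of $H$ consists of the sets with $H\subseteq F\subseteq U$, and all of them satisfy $\operatorname{an}(F)=U$. Nodes of $H$ have no children in $U$. It suffices to represent the indicator of the non-parametrising sets of each group.

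*Case 1: $H$ meets several districts of $U$.* No family contains $H$, so no set of the group is parametrising. Let $H_1$ be the part of $H$ in one of these districts, and put $H_2=H\setminus H_1$. The augmented graph of $U$ has no edge between $H_1$ and $H_2$. Hence $U\setminus H$ separates any $K_1\subseteq H_1$ from any $K_2\subseteq H_2$. By inclusion–exclusion, the indicator of the group is
$$\sum_{\emptyset\ne K_1\subseteq H_1}\ \sum_{\emptyset\ne K_2\subseteq H_2}(-1)^{|H|-|K_1|-|K_2|}\,u_{K_1,K_2|U\setminus H}.$$

*Case 2: $H$ lies in one district, with family $C$.* A set of the group is parametrising iff it is contained in $C$. If $C=U$, there is nothing to represent. Otherwise, note that all neighbours of $H$ in the augmented graph lie in $C$. Hence $C\setminus H$ separates any $K\subseteq H$ from $U\setminus C$. The required indicator is
$$\sum_{\emptyset\ne K\subseteq H}(-1)^{|H\setminus K|}\,u_{K,\,U\setminus C\,|\,C\setminus H}.\qquad\blacksquare$$

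**Proof of Theorem 1.** Let $F$ be contained in no defect. Let $E$ be a pivot of $\mathcal L_F$, witnessed by $u\in\mathcal L$. Every strict superset of $E$ contains $F$ and is listed before $E$, so $u$ vanishes there. Thus $E$ is maximal in the support of $u$. Since $E\supseteq F$ is not a defect, it is not parametrising.

So the restriction of $c_G$ vanishes at all pivots. By Lemma 1, it lies in $\mathbf 1+\mathcal L_F$. It is therefore the vector found in step 2, and $F$ is classified correctly.

If $F$ is itself a defect, some vector of $\mathcal L_F$ is non-zero only at $F$. Then $F$ is a pivot and is wrongly rejected. $\blacksquare$

**Proof of Theorem 2.** Let the parametrising set $F$ be maximal in the support of $u\in\mathcal L$.

For the first claim, $F$ lies in the support of $u_{X,Y|Z}$ for some independence of $P$. Choose $a\in F\cap X$ and $c\in F\cap Y$. By weak union, $a\perp c\mid(X\cup Y\cup Z)\setminus\{a,c\}$. By (S3), this is not a separation.

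For the second claim, (1) gives $\sum_Eu(E)\iota_E=0$. Apply $\Delta_F$. By (D1) and maximality, only $u(F)\Delta_F\iota_F$ remains. Hence $\lambda(F)=0$. $\blacksquare$

**Proof of Corollary 1.** Cases (a) and (c) exclude the first and second property in Theorem 2, respectively. In case (b), take $a,c,Z$ as in the first property. If $a$ and $c$ are adjacent, adjacency-faithfulness fails. Otherwise both are parents of a third node of $F$. This node is an unshielded collider that lies in $Z$, so orientation-faithfulness fails. $\blacksquare$

**Proof of Proposition 1.** Fix $F\in\mathcal S(G)$ and two values $0,1$ of each variable. If $\lambda(F)=0$, the product of $p_F(z)$ over the $z\in\{0,1\}^F$ of even weight equals the product over those of odd weight. This is a polynomial equation in the table entries, so it suffices to show that it does not hold identically. We give tables for which exactly one of these cells has probability zero.

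Let $U=\operatorname{an}(F)$, and let $D$ be a district of $U$ whose family contains $F$. Choose a spanning tree of $D$ made of bidirected edges. Let the hidden variable of each tree edge be a fair bit that orients it. Call $w\in U$ *enabled* if both of the following hold:

- all its observed parents outside $F$ equal 1;
- if $w\in D$, then $w$ has an outgoing tree edge or a parent in $F\setminus D$ that equals 0.

An enabled node is a fair bit, and any other node is 0.

Suppose all of $F$ equals 1. Following directed paths backwards from $F$, the first condition forces all of $U$ to equal 1. Then every node of $D$ needs an outgoing tree edge. This is impossible, as there are only $|D|-1$ edges.

Now take $z\in\{0,1\}^F$ with $z_f=0$ for some $f$, and set all nodes of $U\setminus F$ to 1. Orient the tree towards $f$ if $f\in D$, and towards a child of $f$ in $D$ otherwise. Every node of $U$ other than $f$ is then enabled, so $p_F(z)>0$. $\blacksquare$

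### B.2 Efficient decoding

Write $\mathcal S_v(G)$ for the parametrising sets that contain $v$. By (S1), they are subsets of $B_v$. Since $B_v\setminus v$ separates $v$ from the remaining nodes,
$$\|\log p-\log p_T\|_v=0\quad\text{whenever }T\supseteq B_v. \tag{3}$$

**Lemma 2 (false blankets).** Suppose all families of $V$ have at most $b+1$ nodes. Let $v\in A$ and $|A|\le b+1$, and put
$$\varepsilon=\max_{|R|\le b}\|\log p_{A\cup R}-\log p_A\|_v .$$
If $B_v\not\subseteq A$, there is a parametrising set $C$ with $|C|\ge2$ and $\lambda(C)\le4^b\varepsilon$. If also $\varepsilon=0$, then $C$ is a defect.

*Proof.* For each node $w$, let $U_w$ be the ancestral set of all nodes up to and including $w$. Let $C_w$ be the family of $U_w$ that contains $w$. By (S2) and (S1), $C_w$ is parametrising and $|C_w|\le b+1$. The Markov property gives $w\perp U_w\setminus C_w\mid C_w\setminus w$. Hence
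$$\log p_T=\log p_{T\setminus w}+\log p_{C_w}-\log p_{C_w\setminus w}\qquad\text{for }C_w\subseteq T\subseteq U_w. \tag{4}$$

Each family of $V$ equals $C_w$ for the last node $w$ of its district. So there is a last node $w^*$ with $v\in C_{w^*}\not\subseteq A$, and $w^*\ge v$. For $w\ge w^*$, put $A_w=A\cap U_w$ and
$$\varepsilon_w=\max_{R\subseteq U_w,\ |R|\le b}\|\log p_{A_w\cup R}-\log p_{A_w}\|_v .$$
For the last node of $V$ this equals $\varepsilon$. We pass from a node $w>w^*$ to its predecessor $w'$, distinguishing three cases.

*Case 1: $w\notin A$.* Then $A_{w'}=A_w$, so $\varepsilon_{w'}\le\varepsilon_w$.

*Case 2: $w\in A$ and $v\in C_w$.* By the choice of $w^*$, we have $C_w\subseteq A_w$. For $R\subseteq U_{w'}$, apply (4) to $A_w\cup R$ and to $A_w$, and subtract. The terms involving $C_w$ cancel, so $\varepsilon_{w'}\le\varepsilon_w$.

*Case 3: $w\in A$ and $v\notin C_w$.* Put $Q=C_w\setminus A$, so that $|Q|\le b$. By (4), the functions $\log p_{A_w\cup Q}$ and $\log p_{A_{w'}\cup Q}$ differ by a term that does not involve $v$. Therefore
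$$\|\log p_{A_{w'}\cup Q}-\log p_{A_w}\|_v\le\varepsilon_w .$$
Integrating out $Q$ by (D4) gives $\|\log p_{A_{w'}}-\log p_{A_w}\|_v\le\varepsilon_w$. For $R\subseteq U_{w'}$ with $|R|\le b$, the triangle inequality now yields
$$\|\log p_{A_w\cup R}-\log p_{A_{w'}}\|_v\le2\varepsilon_w .$$
Integrating out $w$ by (D4) gives $\varepsilon_{w'}\le2\varepsilon_w$.

Case 3 occurs at most $b$ times, so $\varepsilon_{w^*}\le2^b\varepsilon$.

Put $C=C_{w^*}$ and $T=A_{w^*}\cup C$. The set $C$ contains $v$ and a node outside $A$. By (4) and (D1), we have $\Delta_C\log p_T=\Delta_C\log p_C$ and $\Delta_C\log p_{A_{w^*}}=0$. Using (D2) and $R=C\setminus v$, we obtain
$$\lambda(C)=\|\log p_T-\log p_{A_{w^*}}\|_C\le2^b\varepsilon_{w^*}\le4^b\varepsilon .$$

Finally, let $\varepsilon=0$. By (D3), $v\perp C\setminus A\mid A_{w^*}\setminus v$. On sets $E\supseteq C$, its check vector is the indicator of $E\subseteq T$. We also have $w^*\perp T\setminus C\mid C\setminus w^*$, whose check vector we take to be zero if $T=C$. On sets $E\supseteq C$, it is the indicator of $C\subsetneq E\subseteq T$. The difference of the two vectors is 1 at $C$ and 0 at all strict supersets. So $C$ is a defect. $\blacksquare$

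**Lemma 3 (decoding inside a blanket).** If $B_v\subseteq A$, then $\mathcal S_v(G_A)=\mathcal S_v(G)$.

*Proof.* The inclusion $\supseteq$ follows from (S3). For the converse, let $v\in F\subseteq A$ with $F\notin\mathcal S(G)$. Put $U=\operatorname{an}(F)$ and $T=A\cap U$, so that $\operatorname{an}(T)=U$. Every family of $U$ that contains $v$ lies in $B_v\cap U\subseteq T$.

We find $a,c\in F$ that are not joined in the augmented graph of $U$, and such that all neighbours of $a$ lie in $T$. If some $c\in F\setminus v$ is not joined to $v$, take $a=v$. Otherwise, let $a$ be the last node of $F$. Its only family contains $v$, hence lies in $T$, and it misses some $c\in F$.

In both cases $T\setminus\{a,c\}$ separates $a$ from $c$. By (S3), $F\notin\mathcal S(G_A)$. $\blacksquare$

**Lemma 4 (removing a node).**

1. If $v$ has no children, then $B_v$ is a single family and $\mathcal S_v(G)$ is closed under unions.
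2. If $\mathcal S_v(G)$ is closed under unions, then $\mathcal S(G_{V\setminus v})=\mathcal S(G)\setminus\mathcal S_v(G)$.

*Proof.* For the first claim, $v$ lies in only one family of any ancestral set that contains it. If $E,F\in\mathcal S_v(G)$, then by (S1) this family of $\operatorname{an}(E\cup F)$ contains both sets.

For the second claim, the inclusion $\supseteq$ follows from (S3). Conversely, let $v\notin F\notin\mathcal S(G)$ and $U=\operatorname{an}(F)$. As in the proof of (S3), some $a,c\in F$ are not joined in the augmented graph of $U$.

Suppose both were joined to $v$. Then some family of $U$ contains $\{a,v\}$ and some family contains $\{c,v\}$. Both belong to $\mathcal S_v(G)$ by (S2), and hence so does their union. By (S1), $a$ and $c$ would then be joined, a contradiction.

So the path $a-v-c$ is absent, and $U\setminus\{a,c,v\}$ separates $a$ from $c$. By (S3), $F\notin\mathcal S(G_{V\setminus v})$. $\blacksquare$

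**Proof of Theorem 3.** We maintain the invariant
$$\mathcal S(G_W)=\{F\in\mathcal S(G):F\subseteq W\}.$$
Together with (S2) and (S1), it implies that families of $G_W$ have at most $b+1$ nodes. Check vectors of statements within $W$ vanish outside the subsets of $W$. So a defect of the marginal model on $W$ would be a defect of the full model, and there is none.

Suppose $A$ passes the screen for $v$. By (D3) and Lemma 2, $A$ contains the blanket of $v$ in $G_W$. By Lemma 3, $\mathcal S_v(G_A)=\mathcal S_v(G_W)\subseteq\mathcal S(G)$. Hence the marginal model on $A$ has no defect that contains $v$. By Theorem 1, step 2 returns $\mathcal S_v(G_W)$, apart from the singleton $\{v\}$, which is always parametrising.

A childless node of $G_W$ passes the screen with its blanket, by (3). By the first part of Lemma 4, it is eligible in step 3, so the algorithm never gets stuck. By the second part, removing any eligible node preserves the invariant.

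Each parametrising set with at least two nodes is recorded when the first of them is removed, and no other set is recorded. There are $O(n^{2b+2})$ screening tests and $O(n^2)$ runs of step 2, each of cost $2^{O(b)}$. $\blacksquare$

### B.3 Finite samples

**Proof of Theorem 4(a).** Define $\hat\iota_F$ like $\iota_F$, with $L_T$ in place of $\log p_T$. The procedure at $v$ first looks for a set $A\ni v$ with $|A|\le b+1$ and
$$\|L_{A\cup R}-L_A\|_v\le4\eta\qquad\text{for all }|R|\le b. \tag{5}$$
It then visits the sets $F$ with $v\in F\subseteq A$ and $|F|\ge2$ by decreasing size, and accepts $F$ iff
$$\Big\|L_A-\sum_{E\supsetneq F\text{ accepted}}\hat\iota_E\Big\|_F>\gamma/2. \tag{6}$$
It accepts $\{v\}$ and rejects all sets that are not contained in $A$.

Let $|B_v|\le b+1$. By (3) and (D2), $B_v$ satisfies (5), so some $A$ is found. Taking $R=B_v\setminus v$ in (5) and using (3) gives $\|\log p-L_A\|_v\le6\eta$. Hence
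$$\|\log p-L_A\|_F\le6\cdot2^b\eta\qquad\text{for }v\in F,\ |F|\le b+1. \tag{7}$$

Let $F\ni v$ have at least two nodes and be contained in no weak set. Its supersets have the same properties.

First, if $F$ is parametrising, then $F\subseteq A$. To see this, take a maximal parametrising set $E\supseteq F$. Then $E\subseteq B_v$, and (2) gives $\|\log p\|_E=\lambda(E)>\gamma$. If $E\not\subseteq A$, then $\|L_A\|_E=0$, which contradicts (7). So the rejections outside $A$ are correct.

For $F\subseteq A$ we use downward induction. The accepted strict supersets of $F$ are then exactly the parametrising ones, and there are at most $2^b$ of them. By (2) and (D1),
$$\Big\|\log p-\sum_{E\supsetneq F,\ E\in\mathcal S(G)}\iota_E\Big\|_F=\begin{cases}\lambda(F)>\gamma&\text{if }F\in\mathcal S(G),\\ 0&\text{otherwise.}\end{cases}$$
By (D2), $\|\hat\iota_E-\iota_E\|_F\le4^{b+1}\eta$. So the statistic in (6) differs from this value by at most
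$$(6\cdot2^b+2^b\,4^{b+1})\,\eta\le8^{b+1}\eta=\gamma/3 .$$
Thus $F$ is classified correctly. $\blacksquare$

**Proof of Theorem 4(b).** Run the algorithm of Theorem 3, with steps 1 and 2 replaced by (5) and (6) within $W$. Under the same invariant, the marginal model on $W$ has no weak set.

If $A$ satisfies (5), then $\varepsilon\le8\eta$ in Lemma 2. Since $4^b\cdot8\eta<\gamma$, the set $A$ contains the blanket of $v$ in $G_W$. In particular, this blanket has at most $b+1$ nodes, and part (a) shows that $\mathcal S_v(G_W)$ is returned. Conversely, the blanket of a childless node satisfies (5). Lemma 4 gives progress and preserves the invariant, as before. $\blacksquare$

**Proof of Theorem 4(c).** Let $L_A$ be the logarithm of the empirical marginal. Alphabets have at most $1/\alpha$ values. So there are at most $(n/\alpha)^{2b+1}$ relevant cells, each of probability at least $\alpha^{2b+1}$. A relative error of $\eta/2$ changes a logarithm by at most $\eta$. By the multiplicative Chernoff bound and a union bound, it suffices that
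$$N\ge12\,\alpha^{-2b-1}\eta^{-2}\log\big(2(n/\alpha)^{2b+1}/\delta\big).$$
There are $n^{O(b)}$ seminorms to evaluate, each a maximum over $\alpha^{-O(b)}$ configurations. $\blacksquare$

**Proof of Theorem 4(d).** Put $\rho=\gamma/4$. For $i<j$, let $P_{ij}(x)=2^{-n}(1+\rho x_ix_j)$ on $\{\pm1\}^n$. It is Markovian to the DAG with the single edge $i\to j$, and it satisfies $p_A\ge3^{-|A|}$. The strength of $\{i,j\}$ is $4\operatorname{artanh}\rho>\gamma$.

These $\binom n2$ graphs are pairwise non-equivalent. Each $P_{ij}$ has Kullback–Leibler divergence at most $\rho^2$ from the uniform distribution. By Fano's inequality, success with probability $2/3$ requires
$$N\rho^2\ge\tfrac23\log\tbinom n2-\log2.\qquad\blacksquare$$

## C ADDITIONAL EXAMPLES

**Example 2 (unfaithful, with positive strengths).** We realise the cancellation of Example 1. Let $X_1,\dots,X_4\in\{\pm1\}$ follow its DAG, with $X_1$ uniform and
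$$E[X_2\mid X_1]=\tfrac19X_1,\qquad E[X_3\mid X_2]=\tfrac12X_2,\qquad E[X_4\mid X_1,X_3]=\tfrac3{10}X_1+\tfrac35X_3 .$$
Then
$$p(x_1,x_2,x_4)\propto\big(1+\tfrac19x_1x_2\big)\big(1+\tfrac3{10}x_4(x_1+x_2)\big).$$
For either value of $x_4$, the odds ratio of $X_1$ and $X_2$ is $\frac{25}{16}\cdot\frac{16}{25}=1$. So $1\perp2\mid4$, although all adjacent pairs are positively correlated.

Now give nodes 1, 3 and 4 a second bit, independently of the first bits. Those of nodes 1 and 3 are independent and fair. That of node 4 is their parity, flipped with probability $1/4$. This preserves $1\perp2\mid4$ and makes $\lambda(\{1,3,4\})$ positive.

Disjoint copies of this model satisfy the hypotheses of Theorem 4(b) and (c) with constant $b$, $\alpha$ and $\gamma$. Yet PC loses an edge in every copy, even with exact tests.

**Example 3 (breaking a tie).** Faller and Janzing (2026) consider a variable $Y$ with two independent components, one coupled to $X$ and the other to $Z$. Then $X\perp Z$ and $X\perp Z\mid Y$ both hold. SP and minimum Markov distance cannot choose between the chain and the collider. The chain has no defect, so the decoder returns it. If the collider is the true graph, then $\{X,Y,Z\}$ is a defect, and the error lies inside it.

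**Example 4 (an irreparable defect).** Let $X_1,X_2,N_3,N_4$ be independent standard Gaussians, and put
$$X_3=X_1+X_2+N_3,\qquad X_4=X_1-X_2+N_4 .$$
Besides the separations of this DAG, we have $3\perp4$ and $1\perp2\mid3,4$. So the same distribution is generated by the non-equivalent DAG with all edges reversed, and no method can be correct in both cases. Accordingly, $\{1,2,3\}$ and $\{1,2,4\}$ are maximal in the support of $u_{1,2|34}-u_{3,4|12}$, and are therefore defects.
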